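# Attack-Resilient State Estimation with Sparse Data Authentication: Exact Conditions against Never-Detected Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an observable linear plant with bounded noise, an $l_0$-based resilient state estimator, and an attacker who alters unauthenticated sensor data but must never raise an alarm. Khazraei and Pajic stated, for two detector settings, that authentication at bounded intervals prevents perfect attacks. In these settings we give a necessary and sufficient condition for bounded estimation error, valid for every authentication policy fixed in advance. Bounded intervals are needed only for modes on the unit circle. Whenever the error is bounded, it has a bound that does not depend on how rarely the other modes are checked.

For almost every plant, it suffices that the number of authenticated samples up to time $t$ exceed the iterated logarithm $\log^*t$ by an unbounded amount, wherever the samples are placed. This threshold is exact when all sensors are compromised and the plant has a nonreal eigenvalue outside the unit circle. We also give counting conditions for all plants with algebraic eigenvalues and for all real plants, and show that the earlier statement needs a hypothesis excluding aliasing.

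*Key words:* Security of control systems; Resilient state estimation; Message authentication; Perfect attackability; Linear recurrences.

## 1 Introduction

An attacker with access to a control network can falsify the measurements from which the plant state is estimated. Model-based defenses limit the damage but do not remove it. With a Kalman filter and a residual detector, unstable dynamics may allow an undetected attack to cause an unbounded error, in which case the system is called *perfectly attackable* (PA) [11]. Resilient state estimators (RSEs) tolerate arbitrary corruption of a few sensors [4, 12], but a network attacker may control all of them.

Message authentication protects the data at a cost in bandwidth and computation, which motivates using it intermittently. For Kalman filters, Jovanov and Pajic [6] bounded the error when blocks of consecutive samples are authenticated at bounded intervals. Khazraei and Pajic [8] treated bounded noise and the $l_0$-based RSE. Their Theorem 5 states that the system is not PA over time if each sensor in an observable set is authenticated once in every interval of a fixed length. (We refer to the arXiv version of [8].) Both conditions are only sufficient, and both require a number of authenticated samples that is linear in time.

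In this work we keep the model of [8] and determine exactly which policies bound the error (Theorem 1). Modes on the unit circle must be seen by authenticated samples at bounded intervals. Once they are, the following numbers of samples seeing each expanding mode suffice, regardless of their placement (Theorems 2 and 3).

| Plants | Sufficient count $\nu(t)$ up to time $t$ | Sharpness |
|---|---|---|
| All real plants | $\limsup \nu(t)/t>0$ | No $o(t)$ requirement works for all plants |
| Algebraic eigenvalues, e.g., rational $A$ | $\limsup \nu(t)/\log t>0$ | Not determined |
| Almost every plant | $\sup_t(\nu(t)-\log^*t)=\infty$ | Exact if all sensors are compromised and an expanding eigenvalue is nonreal |

As in [8], stealthy means never detected. Thus, an attack that exceeds our bound eventually raises an alarm. We do not bound the error that such an attack causes before the alarm, so our guarantee differs from that of [6], which concerns attacks undetected up to the current time.

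Two other lines of work are close to ours. The first studies observability from irregular samples [7, 9, 13]. Park and Sahai [13] analyze eigenvalues whose ratios are roots of unity, and Jungers, Kundu and Heemels [7] use Skolem's theorem to decide observability under data losses. Our Lemma 3 is in the same spirit. However, observability is not enough here, since the attacker only needs a growing trajectory to be *bounded* at the authenticated samples.

The second line concerns recurrence sequences. Akiyama, Evertse and Pethő [1] study sequences that satisfy a linear recurrence up to a bounded error. They compare these with exact recurrences, produce large fluctuations by Dirichlet approximation, and obtain sparsity results from Baker-type estimates. We use all three ideas. The classical growth theorem for recurrences [3, 5] requires algebraic coefficients, whereas our attacker may choose real ones. We therefore eliminate the coefficients before applying the inequality behind that theorem.

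Section 2 gives the model and the problems. Section 3 proves the exact condition, and Section 4 derives the counting conditions. Section 5 applies the results to two plants, and Section 6 concludes.

**Notation.** We write $\mathbb N=\{0,1,\dots\}$, $\|\cdot\|$ for the Euclidean and induced norms, and $M^\dagger$ for the pseudoinverse. The distance from $\theta\in\mathbb R$ to the nearest integer is $\langle\theta\rangle$. The number $\log^*t$ is the least number of natural logarithms that bring $t$ to a value at most $1$. The letter $K$ denotes a positive constant that may change from line to line. Unless stated otherwise, it depends only on the system data $A,C,N,\mathcal K$ defined below.

## 2 Problem Description

### 2.1 System and Attack Model

**Plant Model.** Following [8], we remove the known input and consider
$$x(t+1)=Ax(t),\qquad y(t)=Cx(t)+w(t)+a(t),\qquad t\in\mathbb N .$$
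Here $x(t)\in\mathbb R^n$, the pair $(A,C)$ is observable, and $\|w(t)\|\le\delta$ with $\delta>0$. The rows of $C$ are $c_i$, $i\in\mathcal S=\{1,\dots,p\}$.

**Attack Model.** The attacker controls the sensors in an arbitrary set $\mathcal K\subseteq\mathcal S$. A *policy* $\mu$ assigns to each sensor an arbitrary set $\mu_i\subseteq\mathbb N$ of authentication times, known to the attacker. For $i\notin\mathcal K$ we put $\mu_i=\mathbb N$. A *tag* is a pair $(i,t)$ with $t\in\mu_i$. An attack satisfies $a_i(t)=0$ at every tag. It starts after the first estimation window, so $a(t)=0$ for $t<N$.

**Resilient State Estimator.** Fix a window length $N\ge n$. Let $\mathbf O$ stack $C,CA,\dots,CA^{N-1}$, and let bold vectors stack the times $t,\dots,t+N-1$. The RSE minimizes the number of sensors on which $\hat{\mathbf a}(t)$ is nonzero, subject to
$$\mathbf y(t)=\mathbf O\hat x(t)+\hat{\mathbf w}(t)+\hat{\mathbf a}(t),\qquad \hat{\mathbf w}(t)\in\Omega .$$
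The set $\Omega$ contains every vector whose $N$ blocks have norm at most $\delta$, and lies in the ball of radius $\sqrt N\delta$. Any minimizer may be returned. The error is $\Delta x(t)=\hat x(t)-x(t)$.

**Intrusion Detector.** The detector $\mathrm{ID_I}$ raises an alarm if $\hat{\mathbf a}(t)\neq0$. The detector $\mathrm{ID_{II}}$ also raises one if
$$\|\hat x(t)-A\hat x(t-1)\|>d:=2\sqrt N\delta\|\mathbf O^\dagger\|(1+\|A\|).$$
Let $F(\mathcal K,N)$ have the rows $c_iA^j$ for $i\in\mathcal S$, $0\le j\le N-2$, and $c_iA^{N-1}$ for $i\notin\mathcal K$. Throughout the paper we assume that **either $\mathrm{ID_{II}}$ is used, or $\mathrm{ID_I}$ is used and $F(\mathcal K,N)$ has rank $n$.** This includes both cases of [8, Theorem 5].

### 2.2 Problem Formulation

A *stealthy run* is a choice of initial state, noise, attack and minimizers for which no alarm is ever raised.

**Definition 1.** Let $\mathcal E(\mu)$ be the supremum of $\|\Delta x(t)\|$ over all stealthy runs and all $t$. The policy is *safe* if $\mathcal E(\mu)<\infty$. The system is *PA over time* if, for every $M$, some stealthy run has $\|\Delta x(t)\|>M$ for all large $t$.

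In particular, a safe policy excludes PA over time.

*Problem 1:* Which policies are safe, and what determines the error bound?

*Problem 2:* How many tags guarantee safety, regardless of their placement?

## 3 PA of LTI Systems under Arbitrary Authentication Policies

Write $\mathbb R^n=X_s\oplus X_c\oplus X_u$ for the invariant subspaces belonging to the eigenvalues of modulus less than, equal to and greater than one. Negative powers of $A$ are taken only on $X_c\oplus X_u$.

Consider the ratios of eigenvalues of modulus at least one. Let $m$ be the least positive integer such that each of these ratios that is a root of unity has $m$-th power $1$. Then no ratio of two distinct eigenvalues of $A^m$ on $X_c\oplus X_u$ is a root of unity.

**Definition 2.** An eigenvector $\xi\in\mathbb C^n$ of $A^m$ is a *marginal mode* if its eigenvalue has modulus one, and an *expanding mode* if the modulus exceeds one. A tag $(i,t)$ *sees* $\xi$ if $c_iA^t\xi\ne0$.

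Whether a tag sees a mode depends only on its *class* $(i,\,t\bmod m)$. If $m=1$, the condition is simply $c_i\xi\neq0$.

### 3.1 Necessary and Sufficient Conditions

**Theorem 1.** *A policy is safe if and only if both of the following hold.*

- **(M)** *There is an $L$ such that every marginal mode is seen by some tag in every interval of $L$ consecutive times.*
- **(E)** *For every nonzero $v\in X_u$, the values $c_iA^tv$ are unbounded over the tags $(i,t)$.*

*In that case $\mathcal E(\mu)\le\Gamma\delta$, where $\Gamma$ depends only on $A,C,N,\mathcal K$ and $L$. If (E) fails, the system is PA over time.*

If there are no marginal modes, or if the uncompromised sensors see all of them, then (M) holds with $L=m$. All safe policies then share one error bound, however sparse they are.

The proof uses four lemmas. Call $z:\mathbb N\to\mathbb R^n$ *admissible* if
$$\|z(0)\|\le1,\qquad \|z(t+1)-Az(t)\|\le1\ \text{ for all }t,\qquad |c_iz(t)|\le1\ \text{ at every tag}.$$
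Part (a) of the first lemma is essentially the error recursion of [8].

**Lemma 1.** *There are $K_0,\eta>0$, depending only on $A,C,N,\mathcal K$, with the following properties.*

*(a) In every stealthy run, $\Delta x/(K_0\delta)$ is admissible.*

*(b) Let $z$ be admissible, with $z(t)=0$ for $t<N$. Then one attack is stealthy for every initial state, every noise bounded by $\delta/2$ and every choice of minimizers, and gives $\|\Delta x(t)-\eta\delta z(t)\|\le K_0\delta$ for all $t$.*

**Proof.** (a) Since $\hat{\mathbf a}(t)=0$, we have
$$\|\mathbf O\Delta x(t)-\mathbf a(t)\|=\|\mathbf w(t)-\hat{\mathbf w}(t)\|\le2\sqrt N\delta. \tag{1}$$
This bounds $\Delta x(0)$, because $\mathbf a(0)=0$, and it bounds $c_i\Delta x(t)$ at every tag.

Put $e=\Delta x(t+1)-A\Delta x(t)$. With $\mathrm{ID_{II}}$ we have $\|e\|\le d$. With $\mathrm{ID_I}$, comparing the common entries of $\mathbf a(t)$ and $\mathbf a(t+1)$ in (1) gives $\|CA^je\|\le K\delta$ for $j\le N-2$. For $i\notin\mathcal K$, (1) and the Cayley–Hamilton theorem bound both $c_iA^{N-1}\Delta x(t+1)$ and $c_iA^N\Delta x(t)$ by $K\delta$. Hence $\|F(\mathcal K,N)e\|\le K\delta$, and so $\|e\|\le K\delta$.

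(b) Set $a_i(t)=0$ at tags and $a_i(t)=\eta\delta c_iz(t)$ elsewhere. For $0\le j<N$, admissibility gives
$$\|a(t+j)-\eta\delta CA^jz(t)\|\le K\eta\delta\le\delta/4$$
when $\eta$ is small. Thus $\mathbf y(t)=\mathbf O(x(t)+\eta\delta z(t))+\mathbf w'(t)$, where each block of $\mathbf w'(t)$ has norm at most $3\delta/4$. The optimal value of the RSE is therefore zero. Every minimizer has $\hat{\mathbf a}(t)=0$ and
$$\|\Delta x(t)-\eta\delta z(t)\|=\|\mathbf O^\dagger(\mathbf w'(t)-\hat{\mathbf w}(t))\|\le\tfrac74\sqrt N\delta\|\mathbf O^\dagger\| .$$
It follows that $\|\hat x(t)-A\hat x(t-1)\|\le\frac78d+\eta\delta$, which is at most $d$ for small $\eta$. ∎

Call a sequence *nondegenerate* if it is a nonempty sum
$$u(k)=\sum_jP_j(k)\lambda_j^k, \tag{2}$$
where the $P_j$ are nonzero complex polynomials with $\sum_j(1+\deg P_j)\le n$, the $\lambda_j$ are nonzero, and no $\lambda_j/\lambda_l$ with $j\ne l$ is a root of unity. We use two published results.

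*Schmidt's theorem* [14]. There is an integer $Z=Z(n)$ such that every nondegenerate sequence has at most $Z$ integer zeros.

*Evertse's inequality* [3, Theorem 2]; see also [5, Theorem 8]. Let $\mathbb F$ be a number field, with the standard absolute values satisfying the product formula. Let $V$ be a finite set of places containing the infinite ones, and let $v_0\in V$, $\ell\ge1$ and $\varepsilon>0$. There is $c>0$ such that all algebraic integers $x_1,\dots,x_\ell\in\mathbb F$ with no vanishing nonempty subsum satisfy
$$\Big(\prod_{l}\prod_{v\in V}|x_l|_v\Big)\,|x_1+\dots+x_\ell|_{v_0}\ \ge\ c\,X^{-\varepsilon}\max_l|x_l|_{v_0}, \tag{3}$$
where $X$ is the largest modulus of a conjugate of any $x_l$.

For $v\in X_c$ or $v\in X_u$, and for a class $(i,r)$ with $0\le r<m$, put
$$u^v_{i,r}(k)=c_iA^{r+mk}v .$$
By the choice of $m$, this sequence is either identically zero or nondegenerate.

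**Lemma 2.** *For each nonzero $v\in X_c$ (respectively $X_u$) there is a marginal (respectively expanding) mode $\xi$ such that $u^v_{i,r}$ is nondegenerate for every class $(i,r)$ that sees $\xi$.*

**Proof.** The complex span of $\{A^{mk}v:k\ge0\}$ is invariant under $A^m$, so it contains an eigenvector $\xi$ of $A^m$. If $u^v_{i,r}$ is identically zero, then $c_iA^r$ vanishes on this span, and in particular on $\xi$. ∎

**Lemma 3.** *Assume (M), and put $W=(pmZ+1)L$. There is $K_1$, depending only on $A,C,L$, such that for all $s\ge0$ and $v\in X_c$,*
$$\|v\|\le K_1\max\{|c_iA^{t-s}v| : (i,t)\text{ a tag},\ s\le t<s+W\},$$
*where an empty maximum is zero.*

**Proof.** Let $v\ne0$, and apply Lemma 2 to $v'=A^{-s}v$. The window contains at least $pmZ+1$ tags that see the resulting mode, so $Z+1$ of them share a class $(i,r)$. By Schmidt's theorem, $u^{v'}_{i,r}$ cannot vanish at all of them. Hence the maximum is a norm on $X_c$. This norm is determined by a subset of $\mathcal S\times\{0,\dots,W-1\}$, so only finitely many norms occur. ∎

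**Lemma 4.** *Let $u$ be nondegenerate with all $|\lambda_j|>1$. Let $B>0$ and $D=\{k\in\mathbb N:|u(k)|\le B(k+1)^B\}$. Fix an integer $H\ge2$.*

*(a) For all large $k$, $|D\cap[k,k+H]|\le Z$.*

*(b) If the $\lambda_j$ are algebraic, then $|D\cap[k,Hk]|\le Z$ for all large $k$.*

*Consequently $|D\cap[0,k]|$ is $o(k)$, and it is $o(\log k)$ in case (b).*

**Proof.** In this proof, constants may depend on $u,B,H$. Let $\rho=\max|\lambda_j|$ and $\alpha_j=\lambda_j/\rho$, and put
$$f(k)=\sum_{|\alpha_j|=1}P_j(k)\alpha_j^k .$$
Since $\rho>1$, there is $\gamma>0$ such that $|f(k)|\le e^{-\gamma k}$ for all large $k\in D$. List the functions $k^l\alpha_j^k$ with $|\alpha_j|=1$ and $0\le l\le\deg P_j$ as $\phi_1,\dots,\phi_q$. Then $f=\sum b_l\phi_l$ with $b\ne0$.

Suppose that $k$ is large and $D\cap[k,k']$ has $Z+1$ points. By Schmidt's theorem, the values of $(\phi_1,\dots,\phi_q)$ at these points span $\mathbb C^q$. Choose $k_1,\dots,k_q$ among them with $\Theta=\det(\phi_l(k_j))\neq0$. Cramer's rule, applied to a nonzero coordinate of $b$, gives
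$$0<|\Theta|\le K(k')^{n^2}e^{-\gamma k}. \tag{4}$$

(a) Take $k'=k+H$. Shifting the argument by one multiplies $(\phi_1,\dots,\phi_q)$ by a fixed triangular matrix whose diagonal entries have modulus one. Hence $|\Theta|$ depends only on the offsets $k_j-k$, and takes finitely many values. This contradicts (4) for large $k$.

(b) Take $k'=Hk$. The $\alpha_j$ are algebraic. Let $\mathbb F\subset\mathbb C$ be generated by them and $\sqrt{-1}$, and let $v_0$ be the place with $|x|_{v_0}=|x|^2$. Choose a positive integer $g$ such that all $g\alpha_j$ are algebraic integers. Let $V$ consist of the infinite places and those at which $g$ or some $\alpha_j$ is not a unit.

Each of the $q!$ terms of $\Theta$ is a nonzero integer of modulus at most $(Hk)^{n^2}$, times a product of at most $nHk$ of the unimodular $\alpha_j$. Multiply the terms by $G=g^{nHk}$. The resulting numbers $x_l$ are algebraic integers, and
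$$|x_l|\ge G,\qquad \prod_{v\in V}|x_l|_v\le (Hk)^{n^2[\mathbb F:\mathbb Q]},\qquad X\le e^{Kk}.$$
The middle bound follows from the product formula.

Delete vanishing subsums until none remains. The remaining terms still sum to $G\Theta\ne0$. Now (3) gives
$$|\Theta|^2\ge c\,k^{-K}e^{-\varepsilon Kk},$$
with $K$ independent of $\varepsilon$. For $\varepsilon<\gamma/K$, this contradicts (4) for large $k$.

Finally, (a) gives $\limsup|D\cap[0,k]|/k\le Z/H$, and (b) gives $\limsup|D\cap[0,k]|/\log k\le Z/\log H$. Let $H\to\infty$. ∎

**Proof of Theorem 1.** ($\Rightarrow$) Suppose that (E) fails for some $v\neq0$. Put $z(t)=0$ for $t<N$ and $z(t)=\varepsilon A^tv$ for $t\ge N$. For small $\varepsilon>0$ this sequence is admissible, and $\|z(t)\|\to\infty$. By Lemma 1(b), the system is PA over time.

Suppose that (M) fails. There are finitely many sets of classes, so a single marginal mode $\xi$ is unseen on arbitrarily long intervals. Let $v$ be a nonzero one of $\operatorname{Re}\xi$ and $\operatorname{Im}\xi$. On the span of $\xi$ and $\bar\xi$, the matrix $A^m$ is diagonalizable with unimodular eigenvalues. Hence $\|A^tv\|$ stays between two positive constants.

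Let $\varphi(t)$ be the distance from $t$ to the set consisting of $0,\dots,N-1$ and the times of the tags that see $\xi$. Then $\varphi$ is unbounded and $|\varphi(t+1)-\varphi(t)|\le1$. The sequence $z(t)=\varepsilon\varphi(t)A^tv$ satisfies $c_iz(t)=0$ at every tag, and it is admissible for small $\varepsilon$. By Lemma 1(b), the policy is not safe.

($\Leftarrow$) Let $z=z_s+z_c+z_u$ be admissible, and let $g_u(t)$ be the $X_u$-component of $z(t+1)-Az(t)$. Summing the recursion gives
$$\|z_s(t)\|\le K,\qquad \|z_c(t)-A^{t-s}z_c(s)\|\le K(t-s)^n\quad(t\ge s), \tag{5}$$
and $\|z_c(t)\|\le K(t+1)^n$. For the expanding part, define
$$v=z_u(0)+\sum_{j\ge0}A^{-j-1}g_u(j).$$
Then
$$\|z_u(t)-A^tv\|=\Big\|\sum_{j\ge0}A^{-j-1}g_u(t+j)\Big\|\le K. \tag{6}$$
Consequently, at every tag,
$$|c_iz_c(t)+c_iA^tv|\le K. \tag{7}$$
We must exclude cancellation between the two terms in (7).

Call a tag *active* if $c_iA^tv\ne0$. If $[s,s+W)$ contains no active tag, then (5), (7) and Lemma 3 give
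$$\|z_c(s)\|\le K_2, \tag{8}$$
where $K_2$ depends only on $A,C,L$.

At an active tag $(i,r+mk)$, the sequence $u^v_{i,r}$ is nondegenerate. By (7), its value there is bounded by a fixed polynomial in $k$. Lemma 4(a), applied to each class, shows that every sufficiently late interval of length $(pmZ+1)W$ contains at most $pmZ$ active tags. Such an interval contains a window of length $W$ with none. Hence (8) holds on a set of times with bounded gaps, and $z_c$ is bounded by (5).

It now follows from (7) that $c_iA^tv$ is bounded over all tags, so (E) forces $v=0$. There are therefore no active tags, and (8) holds for every $s$. Together with (5) and (6), this bounds $\|z(t)\|$ by a constant depending only on $A,C,L$. Lemma 1(a) completes the proof. ∎

**Example 1.** Let $A=\left[\begin{smallmatrix}0&-2\\2&0\end{smallmatrix}\right]$, $C=[1\ \ 0]$ and $\mathcal K=\mathcal S$, and authenticate at all even times. The pair $(A,C)$ is observable, but $A^2=-4I$, so $v=(0,1)^T$ violates (E). The system is PA over time. Thus [8, Theorem 5] needs an additional hypothesis: its proof uses observability after subsampling, which can fail. Corollary 1 below gives a corrected statement.

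### 3.2 Size of the Error for Integrator-Type Modes

When the marginal eigenvalues are roots of unity, as for integrators, the dependence on $L$ has an exact polynomial order, whatever the expanding eigenvalues are.

**Proposition 1.** *Suppose that $X_c\neq\{0\}$ and that all eigenvalues on $X_c$ are roots of unity. Let $\kappa$ be the size of the largest Jordan block on $X_c$.*

*(a) If (M) and (E) hold, then $\mathcal E(\mu)\le KL^\kappa\delta$.*

*(b) If some interval $[s,s+\ell)$ with $s\ge N$ contains no tag, then $\mathcal E(\mu)\ge(\ell^\kappa/K-K)\delta$.*

**Proof.** (a) Let $z$ be admissible. The preceding proof gives $v=0$, so $|c_iz_c(t)|\le K$ at every tag. Moreover, (5) holds with exponent $\kappa$ in place of $n$. The matrix $A^m$ has a single eigenvalue $\omega$ on $X_c$.

Fix $s$. Let $R$ be the set of pairs $(i,r)$, $0\le r<m$, for which $[s,s+2pmnL)$ contains $n$ tags $(i,s+r+mk)$ that are mutually at least $L$ apart. For $(i,r)\in R$, write
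$$c_iA^{r+mk}z_c(s)=\omega^kP(k),\qquad \deg P<n .$$
Then $|P|\le KL^\kappa$ at $n$ points of $[0,2pnL]$ that are mutually at least $L/m$ apart. Lagrange interpolation gives $|P(k)|\le KL^\kappa$ for $0\le k<n$.

For any marginal mode $\xi$, apply (M) to the mode $A^{-s}\xi$ on $pmn$ alternate subintervals of length $L$. By the pigeonhole principle, $c_iA^r\xi\ne0$ for some $(i,r)\in R$. The Hautus test for $A^m$ now shows that the rows $c_iA^{r+mk}$, with $(i,r)\in R$ and $0\le k<n$, define an injective map on $X_c$. There are finitely many possible sets $R$, so $\|z_c(s)\|\le KL^\kappa$. Apply (5), (6) and Lemma 1(a).

(b) We may assume that $\ell$ is large. Choose a Jordan chain with $|\lambda|=1$ and $A\xi_j=\lambda(\xi_j+\xi_{j-1})$ for $1\le j\le\kappa$, where $\xi_0=0$. Fix a smooth function $\psi$ supported in $[1/3,2/3]$ and equal to $1$ near $1/2$. With $\nabla$ the forward difference, put
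$$\varphi(t)=\ell^\kappa\psi\Big(\frac{t-s}{\ell}\Big),\qquad \zeta(t)=\lambda^t\sum_{j=1}^\kappa(\nabla^{j-1}\varphi)(t)\,\xi_j .$$
Then $\zeta$ vanishes outside $[s,s+\ell)$ and reaches norm at least $\ell^\kappa/K$. Also,
$$\zeta(t+1)-A\zeta(t)=\lambda^{t+1}(\nabla^\kappa\varphi)(t)\,\xi_\kappa$$
has norm at most $K$. Apply Lemma 1(b) to a fixed small multiple of $\operatorname{Re}\zeta$ or $\operatorname{Im}\zeta$. ∎

## 4 Estimation with Sparse Authentication

We now replace (E) by conditions that only count tags. Let $\nu_\xi(t)$ be the number of tags $(i,s)$ with $s\le t$ that see the mode $\xi$.

### 4.1 General and Algebraic Plants

**Theorem 2.** *Assume (M). The policy is safe in each of the following cases.*

*(a) Every expanding mode satisfies $\limsup_{t\to\infty}\nu_\xi(t)/t>0$.*

*(b) The eigenvalues of $A$ are algebraic, and every expanding mode satisfies $\limsup_{t\to\infty}\nu_\xi(t)/\log t>0$.*

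**Proof.** Suppose that (E) fails for some $v$, and take $\xi$ from Lemma 2. In each of the at most $pm$ classes that see $\xi$, the sequence $u^v_{i,r}$ is nondegenerate and is bounded on the tags of that class. Lemma 4 gives $\nu_\xi(t)=o(t)$, and $\nu_\xi(t)=o(\log t)$ if the eigenvalues are algebraic. This is a contradiction, so Theorem 1 applies. ∎

**Corollary 1.** *Suppose that the plant is observable from a sensor set $\mathcal F$. The policy is safe if $m=1$ and each $\mu_i$, $i\in\mathcal F$, is infinite with bounded gaps. For general $m$, it is safe if each of these sets contains an infinite arithmetic progression with difference coprime to $m$.*

**Proof.** By observability, every marginal or expanding mode is seen by some class $(i,r)$ with $i\in\mathcal F$. Under either hypothesis, every such class has tags with bounded gaps. Hence (M) and the condition of Theorem 2(a) hold. ∎

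Without an arithmetic assumption, the linear count in Theorem 2(a) cannot be lowered.

**Proposition 2.** *Let $h:\mathbb N\to[1,\infty)$ be nondecreasing and unbounded. There are an observable plant with one compromised sensor, $n=4$, $m=1$ and $X_u=\mathbb R^4$, and a policy $0=t_0<t_1<\cdots$ with $t_{j+1}-t_j\le h(t_j)$, for which the system is PA over time. This policy has at least $t/h(t)$ tags up to time $t$.*

**Proof.** Choose powers of two $q_1<s_1<q_2<s_2<\cdots$ such that $h(s_k)\ge q_k$ and $q_{k+1}\ge s_k2^{s_k}$. Put
$$\alpha=\sum_{k\text{ odd}}q_k^{-1},\qquad \beta=\sum_{k\text{ even}}q_k^{-1}.$$
For $\theta\in\{\alpha,\beta,\alpha+\beta,\alpha-\beta\}$, each tail of the series for $\theta$ is dominated by its first nonzero term. Hence $\langle q_k\theta\rangle$ is nonzero for large $k$ and tends to zero, so $\theta$ is irrational.

Let $Q(\theta)$ be the planar rotation by $\pi\theta$, and set
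$$A=2\,Q(\alpha)\otimes Q(\beta),\qquad C=e_2^T\otimes e_2^T,\qquad v=e_1\otimes e_1 .$$
The four eigenvalues $2e^{\mathrm i\pi(\pm\alpha\pm\beta)}$ are distinct, and $m=1$. The row $C$ is nonzero on each eigenvector, so the plant is observable. Moreover,
$$CA^tv=2^t\sin(\pi\alpha t)\sin(\pi\beta t).$$

Authenticate all $t<s_1$ and, for each $k$, the multiples of $q_k$ in $[s_k,s_{k+1})$. The gap condition holds, and it implies the stated count. For an authenticated $t\in[s_k,s_{k+1})$, one of $\langle\alpha t\rangle$ and $\langle\beta t\rangle$ is at most $2t/q_{k+2}$. Therefore
$$|CA^tv|\le 2\pi t2^t/q_{k+2}\le2\pi,$$
and (E) fails. ∎

### 4.2 The Iterated-Logarithm Threshold

The plant in Proposition 2 has angles that are exceptionally close to rational multiples of $\pi$. Typical plants need far fewer tags.

**Definition 3.** The pair $(A,C)$ is *regular* if the following hold.

- **(R1)** The eigenvalues of modulus greater than one are simple, and two distinct ones have equal modulus only if they are conjugate.
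- **(R2)** There is $\tau>0$ such that, for every nonreal eigenvalue $\lambda$ with $|\lambda|>1$ and eigenvector $\xi$,
$$\big|\sin\arg\big(\lambda^g\,c_j\xi/c_i\xi\big)\big|\ge(g+2)^{-\tau}$$
whenever $c_i\xi\ne0$, $c_j\xi\neq0$, $g\in\mathbb N$ and $(j,g)\neq(i,0)$.

For a regular pair, the $m$-th powers of the expanding eigenvalues are distinct. The expanding modes are therefore eigenvectors of $A$, and $(i,t)$ sees such a mode $\xi$ exactly when $c_i\xi\ne0$.

**Proposition 3.** *(a) Lebesgue-almost every $(A,C)$ is regular, has no marginal modes, and has $c_i\xi\ne0$ for all sensors $i$ and all eigenvectors $\xi$ of $A$.*

*(b) A pair with algebraic entries is regular if (R1) holds and none of the sines in (R2) is zero.*

**Proof.** (a) Almost every $A$ has simple eigenvalues. Near such a matrix, consider the map to the real eigenvalues and one eigenvalue from each conjugate pair. It is a submersion, as one sees by varying the blocks of the real Jordan form. Preimages of null sets are therefore null. Thus, almost everywhere, (R1) holds and no eigenvalue has modulus one.

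By the Borel–Cantelli lemma, for almost every $\theta$ the number $|\sin g\theta|$ is positive for all $g\ge1$ and is at least $g^{-2}$ for all large $g$. Taking $\tau$ large enough to absorb the finitely many exceptions gives (R2) for $i=j$.

Now fix $A$. For almost every $C$, all $c_i\xi$ are nonzero. If $\lambda$ is nonreal with argument $\theta$, the linear map $C\mapsto C\xi$ is onto $\mathbb C^p$. Borel–Cantelli, applied to $|\sin(g\theta+\psi)|$ as a function of $\psi=\arg(c_j\xi/c_i\xi)$, gives (R2) for $i\ne j$ and almost every $C$. Fubini's theorem completes the argument.

(b) Lower bounds for linear forms in logarithms [2] give the following. For nonzero algebraic $\alpha,\beta$ there is $\tau$ such that $|\alpha^g\beta-1|\ge(g+2)^{-\tau}$ whenever $g\in\mathbb N$ and $\alpha^g\beta\ne1$. Take $\xi$ with algebraic entries, put $\zeta=\lambda^gc_j\xi/c_i\xi$, and apply this bound to $2|\sin\arg\zeta|=|\zeta/\bar\zeta-1|$. ∎

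**Theorem 3.** *(a) Let $(A,C)$ be regular, and assume (M). Suppose that every eigenvector $\xi$ of $A$ with eigenvalue $|\lambda|>1$ satisfies*
$$\nu_\xi(t)\to\infty\ \text{ if $\lambda$ is real},\qquad \sup_t\big(\nu_\xi(t)-\log^*t\big)=\infty\ \text{ if $\lambda$ is nonreal}.$$
*Then the policy is safe.*

*(b) For any observable plant, let $A\xi=\lambda\xi$ with $\xi\neq0$, $|\lambda|>1$ and $c_i\xi=0$ for all $i\notin\mathcal K$. If $\nu_\xi$ is bounded, the system is PA over time. If $\lambda$ is nonreal, then for every $b$ the system is PA over time under some policy with $\nu_\xi(t)\ge\log^*t+b$ for all large $t$.*

The proof uses an elementary counting lemma.

**Lemma 5.** *Let $t_k\to\infty$ be nondecreasing, let $\nu(t)=|\{k:t_k\le t\}|$, and let $a>0$. If $t_{k+1}\ge e^{at_k}$ for all large $k$, then $\nu(t)\le\log^*t+O(1)$. If $t_{k+1}\le e^{at_k}$ for all large $k$, then $\nu(t)\ge\log^*t-O(1)$.*

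**Proof.** In the first case we may assume $a\le1$. The numbers $s_k=at_k/2$ eventually satisfy $s_{k+1}\ge\frac a2e^{2s_k}\ge e^{s_k}$. Hence $\log^*t_k\ge\log^*s_k\ge k-O(1)$.

In the second case we may assume $a\ge1$. The numbers $s_k=2at_k$ eventually satisfy $s_{k+1}\le2ae^{s_k/2}\le e^{s_k}$. Hence $\log^*t_k\le\log^*s_k\le k+O(1)$. Both claims follow by considering $t_k\le t<t_{k+1}$. ∎

**Proof of Theorem 3.** (a) Suppose that (E) fails for some $v$. Expand $v$ in eigenvectors of $A$. Let $\xi$ be a nonzero component whose eigenvalue $\lambda$ has the largest modulus $\rho$. By (R1), there is $\rho_1\in[1,\rho)$ such that
$$c_iA^tv=\begin{cases}\lambda^tc_i\xi+O(\rho_1^t),&\lambda\text{ real},\\[2pt] 2\operatorname{Re}(\lambda^tc_i\xi)+O(\rho_1^t),&\lambda\text{ nonreal}.\end{cases}$$
If $\lambda$ is real, only finitely many tags can see $\xi$, which is a contradiction.

Let $\lambda$ be nonreal, and put $\gamma=\log(\rho/\rho_1)$. List the tags that see $\xi$ as $(i_k,t_k)$, in order of time, and put $\theta_k=\arg(\lambda^{t_k}c_{i_k}\xi)$. There is $B$ such that $|\cos\theta_k|\le Be^{-\gamma t_k}$ for all $k$. By (R2),
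$$(t_{k+1}-t_k+2)^{-\tau}\le|\sin(\theta_{k+1}-\theta_k)|\le|\cos\theta_k|+|\cos\theta_{k+1}|\le2Be^{-\gamma t_k}.$$
Thus $t_{k+1}\ge e^{\gamma t_k/(2\tau)}$ for large $k$. Lemma 5 gives $\nu_\xi(t)\le\log^*t+O(1)$, again a contradiction. Hence (E) holds, and Theorem 1 applies.

(b) If $\nu_\xi$ is bounded, a nonzero one of $\operatorname{Re}\xi$ and $\operatorname{Im}\xi$ violates (E).

Now let $\lambda=\rho e^{\mathrm i\pi\beta}$ be nonreal. By observability, we can scale $\xi$ so that $c_i\xi=1$ for some $i\in\mathcal K$. Put $t_1=1$ and $t_{k+1}=t_k+g_k$, where Dirichlet's approximation theorem provides an integer $g_k$ with
$$1\le g_k\le\lceil\rho^{t_k}\rceil,\qquad\langle g_k\beta\rangle\le\rho^{-t_k}.$$
Then $t_k\beta$ converges modulo one to some $\psi$, and
$$\langle t_k\beta-\psi\rangle\le\sum_{l\ge k}\rho^{-t_l}\le\frac{\rho}{\rho-1}\,\rho^{-t_k}.$$
The vector $v=\operatorname{Im}(e^{-\mathrm i\pi\psi}\xi)\in X_u$ is nonzero, because $\xi$ and $\bar\xi$ are independent. It satisfies
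$$|c_iA^{t_k}v|=\rho^{t_k}\,|\sin\pi(t_k\beta-\psi)|\le\frac{\pi\rho}{\rho-1}.$$

Take $\mu_i=\{t_k\}$. For the other sensors, take $\mu_j=\mathbb N$ if $c_j\xi=0$ and $\mu_j=\emptyset$ otherwise. Then $v$ violates (E), while Lemma 5 gives $\nu_\xi(t)\ge\log^*t-O(1)$. Adding finitely many times to $\mu_i$ raises the count by any desired constant, and (E) still fails. ∎

**Corollary 2.** *For almost every $(A,C)$ the following holds, with all sensors compromised and $\nu(t)$ the total number of tags up to time $t$.*

*(a) There is $\Gamma$ such that $\mathcal E(\mu)\le\Gamma\delta$ for every policy with $\sup_t(\nu(t)-\log^*t)=\infty$.*

*(b) Suppose that $A$ has a nonreal eigenvalue outside the unit circle, and let $h:\mathbb N\to\mathbb R$. Then all policies with $\nu(t)\ge h(t)$ for large $t$ are safe if and only if*
$$\sup_t\big(h(t)-\log^*t\big)=\infty .$$

*(c) Suppose that $A$ has eigenvalues outside the unit circle and that all of them are real. Then a policy is safe if and only if it has infinitely many tags.*

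**Proof.** By Proposition 3(a), the pair is regular, (M) is vacuous, and $\nu_\xi=\nu$ for every expanding mode. Apply Theorems 1 and 3. ∎

**Remark 1.** These thresholds concern guarantees based on the number of tags alone. A designer who also controls their placement can use fewer. If all sensors are authenticated at $n$ consecutive times infinitely often, however rarely, then observability gives (E).

## 5 Case Studies

**Vehicle tracking.** The vehicle model used in [8], taken from [10], has $A=\left[\begin{smallmatrix}1&0.01\\0&1\end{smallmatrix}\right]$, one position sensor and two velocity sensors, all compromised. Here $m=1$. Up to scaling, the only mode is $e_1$, and only the position sensor sees it. By Theorem 1, a policy is safe exactly when the position tags continue forever with bounded gaps. Velocity tags neither replace them nor are needed. If only the position is authenticated, with period $L$, Proposition 1 gives $\mathcal E(\mu)=\Theta(L^2)\delta$ as $L\to\infty$.

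**Unstable oscillator.** Let $A=\left[\begin{smallmatrix}1&-2\\2&1\end{smallmatrix}\right]$ and $C=[1\ \ 0]$, with the sensor compromised and $\mathrm{ID_{II}}$ in use. The eigenvalues are $1\pm2\mathrm i$. Their ratio $(-3+4\mathrm i)/5$ is not an algebraic integer, so it is not a root of unity. The pair is regular by Proposition 3(b). Authentication only at the times $2^{2^k}$ is therefore safe, and Theorem 1 gives it the same error bound as authentication at every second step. On the other hand, Theorem 3(b) gives a policy with $\log^*t-O(1)$ or more tags under which this system is PA over time.

## 6 Conclusion

For the estimator and detector settings of [8, Theorem 5], we characterized the authentication policies that bound the error of every never-detected attack. Only modes on the unit circle require bounded gaps, and only those gaps enter our error bound. For almost every plant, the linear number of authenticated samples required earlier can be replaced by any count that exceeds $\log^*t$ by an unbounded amount. This is exact when all sensors are compromised and an expanding eigenvalue is nonreal. We have not determined whether the logarithmic condition for plants with algebraic eigenvalues can be lowered to order $\log^*t$ without regularity.
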